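# The Value of Advance Notice in Real-Time Interval and Throughput Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodin, He and Mottu use advance notice to simulate preemption. When each job is announced $t$ times its length before its release, they obtain ratio $1/5$ for proportionally weighted throughput once $t\ge 1/2$, and show that $t/(2t+1)$ cannot be exceeded. We ask whether notice is worth more than the preemption it simulates, and how its value depends on the weight function as $t$ grows. All our results concern deterministic non-preemptive algorithms on one machine.

For proportional throughput, the optimal ratio tends to $1/2$, whereas preemption without notice cannot exceed $1/4$. The ratio is exactly $t/(2t+1)$ for $t\le 1/2$, and at least $t/(3t+1)$ for all $t$. For proportional interval selection it is exactly $t/(2t+1)$ for all $t\ge 0.626$. For interval selection with any C-benevolent weight function, the optimal ratio tends to either $1$ or $1/2$, and we determine which.

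## 1 Introduction

In throughput maximization, a job $J$ has a release time $r_J$, a length $p_J>0$, a deadline $d_J\ge r_J+p_J$ and a weight $w_J$. A *placement* of $J$ is an interval $[x,x+p_J)\subseteq[r_J,d_J)$. A schedule gives disjoint placements to some jobs of a finite instance and earns their total weight. The *latest start* of $J$ is $\ell_J=d_J-p_J$, and its *slack* is $\ell_J-r_J$. Interval selection is the case of zero slack.

We take $w_J=f(p_J)$. The weights are *proportional* if $f(p)=p$. They are *C-benevolent* if $f$ is strictly increasing and convex with $f(0)=0$. In that case the *density* $\varphi(p)=f(p)/p$ is non-decreasing.

We work in the advance notice model of Mottu [6] and Borodin, He and Mottu [1]. An instance has *$t$-advance-notice* if each job is announced, with all its parameters, by time $r_J-tp_J$. The algorithm knows $t$ and $f$, acts in real time, and must finish every job it starts.

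In [1], notice is used to predict which jobs a preemptive algorithm would interrupt, so that those jobs are never started. This method cannot beat the algorithm it imitates, and its guarantee stops improving at $t=1/2$. We ask what further notice is worth.

The answer is not simply that the problem becomes offline. Short jobs give short notice, so for any fixed $t$ the adversary can fill a job that has just started with tiny jobs. Here are our main results.

- **Long notice is worth more than preemption.** For proportional throughput with arbitrary slack, the optimal ratio is $\frac12-O\!\left(\frac{\log\log t}{\log t}\right)$ as $t\to\infty$ (Theorem 13). The limit matches the negative result of [1].

- **Exact ratios.** For proportional throughput, the optimal ratio is exactly $\frac{t}{2t+1}$ when $t\le\frac12$ (Theorem 3). The same ratio is achievable for every $t>0$ if no job's slack exceeds its length (Theorem 5). For $t\ge 0.626$ it is then optimal, even on intervals (Theorem 7). With arbitrary slack, $\frac{t}{3t+1}$ is achievable for every $t>0$ (Theorem 6), which exceeds $\frac14$ once $t>1$.

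- **A dichotomy for C-benevolent intervals.** As $t\to\infty$, the optimal ratio for interval selection tends to $1$ if the density of $f$ grows uniformly, in a sense defined in Section 5. For every other C-benevolent $f$ it tends to $\frac12$ (Theorem 14).

We do not determine the exact ratio for arbitrary slack at any fixed $t>\frac12$.

## 2 Related Work

**Note.** Competitive ratios are strict and are written as fractions at most $1$. The optimal ratio is the supremum over deterministic algorithms.

**Interval Selection.** With neither notice nor preemption, proportional weights admit no constant ratio, even with randomization [5]. With preemption, Woeginger [7] shows that the optimal deterministic ratio is $1/4$ for C-benevolent weights. Revoking, restarting and resuming coincide on intervals, so this negative result applies to throughput under all three.

Fung, Poon and Zheng [2] obtain $1/2$ for C-benevolent intervals using preemption and one random bit, which selects one of two algorithms that take turns. The alternating schedules of Section 3.3 follow this idea and the classical fact that a minimal interval cover splits into two disjoint families. Zheng et al. [8] study a fixed amount of lookahead for weighted intervals of unit length.

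**Throughput Maximization.** Goldwasser [3] shows that if every job has slack at least $\kappa$ times its length, the optimal non-preemptive ratio for proportional weights is $\kappa/(2\kappa+1)$. Our Lemma 2 is a busy-period argument of the same kind. Algorithm 1 combines the threshold rule of [7, 1] with decisions made at latest start times, as in Koren and Shasha [4]. Zhou and Li [9] study jobs of equal slack, without notice.

**Advance Notice.** For proportional throughput, [6, 1] obtain $\frac{t-t^2}{1+t-t^2}$ for $t\le\frac12$ and $\frac15$ for $t\ge\frac12$. For intervals they obtain $t-t^2$ and $\frac14$, respectively. They also show that for each $t<1$, no constant ratio holds for all C-benevolent functions. We use the following result of theirs.

**Theorem 1 ([6, 1]).** *For every $t>0$, no deterministic non-preemptive algorithm has ratio greater than $\frac{t}{2t+1}$ for proportional throughput with $t$-advance-notice.*

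Their adversary offers one job with large slack. Once it is started, the adversary fills it with tiny intervals and overlaps its end with an interval almost $1/t$ times as long.

Mottu [6] asks whether this bound is attainable. To our recollection, the first version of that preprint announced a positive answer for $t\le1$. The current version makes no such claim and lists the question as open. We know of no earlier study of the limit $t\to\infty$ as a function of $f$.

## 3 Proportional Weights with a Given Amount of Notice

Put $\delta=1/t$ and $c=1+\delta$. Throughout the paper we use the following consequence of the definition:

$$\text{a job not yet announced at time } T \text{ has } p_J<\delta\,(r_J-T). \tag{1}$$

### 3.1 A Covering Lemma

The algorithms in this section work in phases. Each phase *retires* some jobs, including all those it runs, and retired jobs are ignored afterwards. A phase begins at the first time $T$, not before the end of the previous phase, at which an unretired job can start. It ends at some time $e>T$.

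For the analysis, we give each phase a *reach* $G\ge e$, and we may *pay for* some of the jobs it retires. The *cost* of the phase is $G-T$ plus the total length of the jobs paid for.

**Lemma 2.** *Suppose the following holds in every phase. If a job is unretired at time $T$, and either is retired by the phase or has its latest start in $[T,e)$, then it is paid for or has deadline at most $G$. Then $OPT$ is at most the total cost of the phases.*

*Proof.* Let $J$ be a job that is never paid for. An instant of $[r_J,\ell_J]$ at which $J$ is unretired always lies in a phase. Hence there is a first phase that retires $J$ or contains $\ell_J$, and it begins no later than $\ell_J$.

Every instant of $[r_J,d_J)$ before this phase lies in an earlier phase. The remaining instants lie in this phase's interval $[T,G)$. So the jobs of $OPT$ that are not paid for have disjoint placements inside the union of the intervals $[T,G)$. ∎

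### 3.2 An Optimal Algorithm for Short Notice

> **Algorithm 1: one phase of Defer**
>
> 1. Let $J_1$ be any unretired job that can start at $s_1=T$. Set $i=1$, and write $p_i$ for the length of $J_i$.
> 2. At time $s_i$, consider the unretired jobs of length greater than $\delta p_i$ whose latest start lies in $[s_i,s_i+p_i)$.
> 3. If there are none, run $J_i$, retire it, and end the phase at $e=s_i+p_i$.
> 4. Otherwise let $J_{i+1}$ be a longest one. Stay idle until its latest start $s_{i+1}$, increase $i$, and return to step 2.

By (1), all the jobs considered in step 2 have been announced.

**Theorem 3.** *For $0<t\le\frac12$, Defer is $\frac{t}{2t+1}$-competitive for proportional throughput with $t$-advance-notice. This ratio is optimal.*

*Proof.* Here $\delta\ge2$, so the lengths $p_i$ increase and the phase eventually runs a job $J_n$. Set $G=e+\delta p_n$.

A job with latest start in $[s_i,s_{i+1})$, for $i<n$, has length at most $p_{i+1}\le p_n$. A job with latest start in $[s_n,e)$ has length at most $\delta p_n$. All these jobs therefore have deadline at most $G$.

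If $n=1$, we pay for $J_1$, and the cost is $(2+\delta)p_1$. If $n\ge2$, then $J_n$ has deadline $e$ and needs no payment. In this case
$$s_n-T<p_1+\dots+p_{n-1}\le \frac{p_n}{\delta-1}\le p_n,$$
so the cost is again at most $(2+\delta)p_n$. Lemma 2 gives the ratio, and Theorem 1 gives optimality. ∎

### 3.3 An Algorithm for Every Amount of Notice

With more notice we can compare two whole schedules before starting either. We measure time from the beginning of the phase. The *pool* consists of the jobs that are announced and unretired at time $0$.

> **Algorithm 2: one phase of Chain**
>
> 1. Take any unretired job $J_1$ that can start now, of length $p_1$. Put $I_1=[0,p_1)$, $e_0=0$ and $e_1=p_1$.
> 2. For $i=1,2,\dots$, let $e_{i+1}$ be the largest deadline of a pool job with latest start in $[0,e_i]$, and let $I_{i+1}$ be that job's latest placement. If no such deadline exceeds $e_i$, put $e_{i+1}=e_i$. Stop at the first $n\ge1$ with $e_{n+1}\le c\,e_n$.
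> 3. Put $S_i=\{I_i,I_{i-2},\dots\}$, with $S_0=\emptyset$. Let $|S_i|$ be its total length, and put $G_i=\max(e_{i+1},c\,e_i)$.
> 4. Choose $i\in\{n-1,n\}$ maximizing $|S_i|/G_i$. Run $S_i$, retire its jobs, and end the phase at $e_i$.

The chain continues only while its next job sticks out further than an unannounced job could. The choice $i=0$ is never made, since $|S_0|=0$.

**Lemma 4.** *For $i\in\{n-1,n\}$, the placements in $S_i$ are disjoint. Every pool job or unannounced job with latest start in $[0,e_i)$ has deadline at most $G_i$. Moreover,*
$$|S_{n-1}|+|S_n|\ge e_n,\qquad G_{n-1}+G_n=(1+c)\,e_n .$$

*Proof.* For $3\le j\le n$, the placement $I_j$ starts after $e_{j-2}$, since otherwise $e_{j-1}\ge e_j$. This proves disjointness.

A pool job as in the statement has deadline at most $e_{i+1}$. An unannounced one has length less than $\delta e_i$ by (1), so its deadline is less than $c\,e_i$.

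Finally, $I_1,\dots,I_n$ cover $[0,e_n)$, and the choice of $n$ gives $G_{n-1}=e_n$ and $G_n=c\,e_n$. ∎

**Theorem 5.** *For every $t>0$, Chain is $\frac{t}{2t+1}$-competitive on proportionally weighted instances with $t$-advance-notice in which each job's slack is at most its length.*

*Proof.* The latest start of $J_1$ is at most $e_1$, so its deadline is at most $e_2$. For $2\le j\le n$, the job of $I_j$ has deadline $e_j$. Consequently no job occurs twice in $S_i$, and all the jobs of $S_i$ have deadline at most $G_i$.

Lemma 2 therefore applies with reach $G_i$ and no payments. By Lemma 4, the chosen $i$ satisfies $G_i\le(1+c)|S_i|=(2+\delta)|S_i|$. ∎

**Theorem 6.** *For every $t>0$ there is a $\frac{t}{3t+1}$-competitive algorithm for proportional throughput with $t$-advance-notice and arbitrary slack.*

*Proof.* Modify Chain by leaving $J_1$ out of the pool. We always retire $J_1$ and pay for it, whether or not it is run. The other jobs of the chain are distinct and end at their deadlines.

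If $e_2\le(1+c)p_1$, run $J_1$ alone and end the phase at $e_1$. The reach $(1+c)p_1$ satisfies the hypothesis of Lemma 2, and the cost is $(2+c)p_1$.

Otherwise $n\ge2$ and $e_n\ge e_2>2p_1$. The costs $G_i+p_1$ of the two choices sum to $(1+c)e_n+2p_1\le(2+c)e_n$, while their gains sum to at least $e_n$. So one choice costs at most $2+c=3+\delta$ times its gain, and we make that choice. ∎

### 3.4 A Matching Negative Result for Intervals

The construction behind Theorem 1 needs a job with large slack. We now obtain the same bound with no slack, using a sequence of overlapping intervals in the style of [7]. Let $t_0=2/(3\sqrt3-2)<0.626$.

**Theorem 7.** *For $t\ge t_0$, no deterministic non-preemptive algorithm has ratio greater than $\frac{t}{2t+1}$ for proportional interval selection with $t$-advance-notice.*

*Proof.* Fix $\gamma$ with $1<\gamma<c$. Since $t\ge t_0$, we have $\gamma<3\sqrt3/2$. Put $y_{-1}=y_0=0$ and $y_1=1$, and for $i\ge1$ define
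$$x_i=y_i-y_{i-2},\qquad y_{i+1}=\gamma x_i .$$
Thus $y_i=x_i+x_{i-2}+\cdots$.

We first show that some $x_i$ is not positive. Suppose otherwise. The ratios $q_i=y_{i+1}/y_i$ are then positive, with $q_1=q_2=\gamma$ and
$$q_i=\gamma\left(1-\frac1{q_{i-1}q_{i-2}}\right)\qquad(i\ge3).$$
By induction they are non-increasing. Positivity gives $q_{i-1}q_{i-2}>1$, so they converge to some $q\ge1$ with $q^3=\gamma(q^2-1)$. This is impossible, because it forces $q>1$, and $q^3/(q^2-1)\ge3\sqrt3/2$ for all $q>1$.

Let $h$ be the least index with $x_{h+1}\le0$, so that $y_{h-1}\ge\gamma x_h$. For $i\le h-2$ we have $y_i\ge x_i$ and $x_{i+1}\le\gamma x_i$. Hence
$$x_{i+2}=\gamma x_{i+1}-y_i\le(\gamma-1)(x_i+x_{i+1})<\delta\,(x_i+x_{i+1}). \tag{2}$$

The adversary prepares intervals $J_1,\dots,J_h$ of lengths $x_1,\dots,x_h$, with release times $r_{i+1}=r_i+x_i-\eta$ for a small $\eta>0$. It announces $J_i$ at time $r_i-tx_i$. By (2), if $\eta$ is small enough, then $J_{i+2}$ and all later intervals are still unannounced at time $r_i$.

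If the algorithm starts none of these intervals, it earns nothing. Otherwise let $J_i$ be the first that it starts. The adversary cancels $J_{i+2},\dots,J_h$ and keeps $J_{i+1}$ if $i<h$. At time $r_i+\eta/2$, it announces intervals of length at most $\eta/(2t)$ that tile $[r_i+\eta,\ r_i+x_i-\eta)$.

The algorithm earns $x_i$. The optimum can take the tiles, the intervals $J_{i-1},J_{i-3},\dots$, and $J_{i+1}$ if it exists. Apart from the tiles, these have total length $y_{i+1}=\gamma x_i$ if $i<h$, and $y_{h-1}\ge\gamma x_h$ if $i=h$. Thus $OPT\ge(1+\gamma)x_i-2\eta$. Let $\eta\to0$, and then $\gamma\to c$. ∎

*Remark.* Some restriction on $t$ is necessary. For $t<\frac12$, the guarantee $t-t^2$ of [1] for intervals exceeds $\frac{t}{2t+1}$.

## 4 Proportional Throughput with Long Notice

We now approach $\frac12$ with arbitrary slack. The same algorithm is needed in Section 5, so we treat two settings together:

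- **(P)** proportional weights and arbitrary slack;
- **(I)** C-benevolent weights and zero slack.

The optimum can profit in three ways from a schedule that we reserve. It can fill our busy time with tiny jobs, run our jobs elsewhere, and run jobs that we blocked. Bounding these separately gives only $\frac13$.

To avoid this, we split the reserved schedule in two. The *head* is an optimal schedule of jobs with nearby deadlines, so one comparison bounds the second and third losses together. The *tail* runs jobs with distant deadlines back to back, so the first and third losses compete for the same time. The idle time within the head is handled recursively.

### 4.1 The Algorithm

Fix an integer $k\ge12$ and put
$$K=2(2k^2+1)(k+4),\qquad L=k\lceil\log_2(K+1)\rceil,\qquad N=K\cdot4^L .$$
We assume that $t\ge kKN$. Note that $\log(kKN)=O(k\log k)$.

A call $\mathrm{Reserve}(T_0,W,\mu)$ controls the machine during $[T_0,W)$. A *candidate* is an announced job that has not been reserved, has weight at most $\mu$, and has a placement between the current time and $W$. The call waits until a candidate can start, carries out a phase, and repeats until time $W$. The algorithm is the call $\mathrm{Reserve}(0,\infty,\infty)$.

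Within a phase, we measure time from its beginning and raise negative release times to $0$. The candidates of the phase are those at time $0$.

> **Algorithm 3: one phase of Reserve**
>
> 1. **Scale.** Among the candidates with $r_J\le Kp_J$, choose a longest one, the *leader*. Let $m$ be its length and $M=f(m)$ its weight.
> 2. **End.** If $W\le Km$, set $e=W$ and call the phase *final*. Otherwise, for $1\le i\le2k^2+1$, put $z_i=(K/2+i(k+4))m$ and define the *zone* $Z_i=[z_i-(k+1)m,\ z_i]$. A zone is *light* if every candidate with release time or deadline in it has weight at most $M/k$. Let $e$ be the right end of the first light zone. If there is none, let $e=z_{2k^2+1}=Km$.
> 3. **Tail.** A candidate released before $e$ is *local* if its deadline is at most $e$, and *global* otherwise. List the global jobs $X_1,X_2,\dots$ by release time. Take the largest $j$ with $r_{X_j}+p_{X_1}+\dots+p_{X_j}\le e$, or $j=0$ if there is none. The tail $Q=\{X_1,\dots,X_j\}$ is placed back to back in an interval $[s,e)$.
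> 4. **Head.** Let $V(n)$ be $w(Q)$ plus the largest weight of a schedule of at most $n$ local jobs in $[0,s)$. Put $\Gamma(n)=V(n)+M$. Let $n$ be the first of $K,4K,16K,\dots$ with $\Gamma(4n)\le(1+1/k)\Gamma(n)$. The head $H$ is a schedule attaining $V(n)$.
> 5. **Execution.** Reserve and run $H$ and $Q$. Put $\lambda=\Gamma(n)/(kn)$. In each *gap*, meaning a maximal interval $[u,v)\subseteq[0,s)$ left free by $H$, call $\mathrm{Reserve}(u,v,\lambda)$. The phase ends at $e$.

The tail is feasible because its jobs are released by time $s$ and have deadlines after $e$. In setting (I) the tail is empty and $s=e$.

We write $g=V(n)$ for the weight reserved by the phase, and $\Gamma=g+M$. A *boundary job* is a local or global job with release time or deadline in $[s-m,e]$. Let $b$ be the largest weight of a boundary job, or $0$ if there is none. A job is *hidden* if it is released before $e$ but is unannounced at time $0$.

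**Observation 8.** *In every phase:*

1. *Every candidate released by time $Km$ has length at most $m$. In particular, $b\le M$.*
2. *We have $n\le N$ and $M/(kN)\le\lambda\le M/2$.*
3. *Every hidden job has weight at most $\lambda$.*
4. *Every global job outside $Q$ is a boundary job, released after $s-p_{X_{j+1}}\ge s-m$.*

*Proof.* A longer candidate would satisfy $r_J\le Km<Kp_J$, contradicting the choice of the leader. This proves (1).

It follows that all the values $\Gamma(\cdot)$ lie in $[M,(K+1)M]$. Since $(1+1/k)^L\ge K+1$, the test in step 4 cannot fail $L$ times in a row. So $K\le n\le N$, which gives (2).

By inequality (1) of Section 3, a hidden job has length less than $Km/t$. Its weight is therefore at most $KM/t\le M/(kN)$, which gives (3).

The maximality of $j$ gives $r_{X_{j+1}}+p_{X_{j+1}}>s$, and (4) follows. ∎

The weight cap at least halves with each level of recursion, and every non-final phase lasts more than $Km/2$. Hence there are only finitely many phases.

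### 4.2 Bounding the Boundary Losses

**Lemma 9.** *In a non-final phase, $b\le\Gamma/k$.*

*Proof.* If $g\ge kM$, this follows from $b\le M$. So suppose that $g<kM$. Then the tail has length less than $km$, and $[s-m,e]$ lies in the zone ending at $e$. If that zone is light, then $b\le M/k$ and we are done.

Otherwise $e=Km$, and each of the first $2k^2$ zones contains the release time or deadline of a candidate heavier than $M/k$. A job accounts for at most two zones, so we can choose $k^2$ distinct such jobs belonging to distinct zones. Give each its earliest placement if its release time is in its zone, and its latest placement otherwise.

Each placement lies within distance $m$ of its zone, and consecutive zones are $3m$ apart. The placements are therefore disjoint and lie in $[0,s-m)$. By Observation 8(4), each chosen job is local or belongs to $Q$. Since $n\ge k^2$, we get $g>k^2\cdot M/k=kM$, a contradiction. ∎

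In what follows, sums range over all phases of all calls. Thus $ALG=\sum g$.

**Lemma 10.** $\sum M\le2\sum(g+b)$.

*Proof.* Consider any local or global job of a phase. If it is not a boundary job, then either it is in the tail, or it is local and released before $s-m$. In the latter case it fits in $[0,s)$ by itself. In every case its weight is at most $g+b$.

Now let $Y$ be the leader of a phase, so that $r_Y\le Km$. If $r_Y<e$, then $M\le g+b$.

Otherwise the phase is non-final, and neither it nor its recursive calls reserve $Y$. The next phase of the same call begins at a time in $[e,r_Y]$ and has $Y$ as a candidate. Its scale is therefore at least $m$. It ends either at $W$ or after $e+Km/2>Km$, and in both cases after $r_Y$. So $M$ is at most the value of $g+b$ in that phase.

Each phase is used in this way at most twice. ∎

**Corollary 11.** $\sum b\le\frac3k\sum\Gamma$ *and* $\sum\Gamma\le6\,ALG$.

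*Proof.* A call has at most one final phase, and in it $b\le M\le\mu$. The outermost call has none. Each phase makes at most $n+1$ recursive calls, whose caps sum to at most $(n+1)\lambda\le2\Gamma/k$. Together with Lemma 9, this proves the first inequality.

Lemma 10 now gives $\sum\Gamma\le3\,ALG+\frac6k\sum\Gamma$. The second inequality follows because $k\ge12$. ∎

### 4.3 Charging the Optimum

Fix an optimal schedule, and let $I_O$ be the placement of its job $O$. Consider the phases in the order in which they are planned, so that a phase precedes those of its recursive calls. A job $O$ that has not yet been charged is charged to a phase if either

- the phase reserves $O$; or
- $I_O$ starts in $[0,e)$, unless $w_O\le\lambda$ and $I_O$ lies in a gap.

The following invariant holds by induction. When a call with parameters $W,\mu$ begins or resumes waiting, no uncharged placement $I_O$ starts in the past. Moreover, every uncharged $I_O$ that starts before $W$ ends by $W$ and has weight at most $\mu$.

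Indeed, an uncharged job is unreserved. Its placement cannot start while the call is waiting, since the job would trigger a phase. A placement that starts during a phase is either charged to that phase or satisfies the invariant for the call in its gap. When that call ends, the job has been charged. In particular, every job of $OPT$ is eventually charged.

**Lemma 12.** *The jobs charged to a phase have total weight at most $2g+2b+5\Gamma/k$.*

*Proof.* The charged jobs that belong to $Q$ weigh at most $w(Q)$. Any other charged job $O$ has $I_O$ starting in $[0,e)$. For $O\in H$, this holds because $d_O\le e$. By the invariant, $O$ is local, global or hidden. We distinguish four types.

*Type A: $O$ is global, or $I_O$ ends after $s$.* A local job of this type has its deadline in $(s,e]$. So every Type A job is a boundary job or is hidden, and weighs at most $b+\lambda$.

In setting (P), Observation 8(4) shows that all their placements lie in $[s-b-\lambda,\ e+b+\lambda)$. In setting (I), they all contain $e$, so there is at most one. In both settings, Type A weighs at most $w(Q)+2b+2\lambda$.

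Every remaining job is local or hidden, and has $I_O\subseteq[0,s)$.

*Type B: $I_O$ lies inside a placement of $H$.* Density is non-decreasing in length, so these jobs weigh at most $w(H)$.

*Type C: $I_O$ meets a placement of $H$ but does not lie inside it.* Then $I_O$ has an endpoint of that placement in its interior. There are at most $2n$ such jobs, and the hidden ones weigh at most $2n\lambda=2\Gamma/k$.

*Type D: $I_O$ lies in a gap.* Since $O$ was charged, either $O\in H$ or $w_O>\lambda$. In both cases $O$ is local. At most $n$ of these jobs belong to $H$. Fewer than $n$ do not, since adding $n$ of them to $H$ would give
$$\Gamma(2n)>\Gamma+n\lambda=(1+1/k)\Gamma\ge\Gamma(4n).$$

The local jobs of Types C and D thus form a schedule of at most $4n$ jobs in $[0,s)$. Their weight is at most $V(4n)-w(Q)\le w(H)+\Gamma/k$.

Adding the bounds, and using $\lambda\le\Gamma/k$ and $g=w(H)+w(Q)$, proves the lemma. ∎

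**Theorem 13.** *In settings (P) and (I), for every integer $k\ge12$, Reserve is $\frac1{2+66/k}$-competitive on instances with $t$-advance-notice whenever $t\ge kKN$. Hence the ratio $\frac12-O\!\left(\frac{\log\log t}{\log t}\right)$ is achievable as $t\to\infty$, with a constant independent of $f$. For proportional throughput, the optimal ratio tends to $\frac12$.*

*Proof.* By Lemma 12 and Corollary 11,
$$OPT\le2\,ALG+\frac{11}{k}\sum\Gamma\le\left(2+\frac{66}k\right)ALG .$$
For large $t$ we can take $k=\Omega(\log t/\log\log t)$. The last statement follows from Theorem 1. ∎

## 5 C-Benevolent Interval Selection with Long Notice

For intervals, the factor of two comes from tiny jobs that are almost as dense as the long job they fill. The following condition rules such jobs out.

**Definition.** A C-benevolent function is *uniformly superlinear* if there are $\Lambda>1$ and $\theta<1$ such that $\varphi(p)\le\theta\,\varphi(\Lambda p)$ for all $p>0$.

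This is the $\nabla_2$ condition from the theory of Orlicz spaces. It holds for $p^d$ whenever $d>1$. It fails for $p$, for $p+p^2$ and for $p\log(1+p)$.

**Theorem 14.** *Let $f$ be C-benevolent, and let $\rho_f(t)$ be the optimal deterministic non-preemptive ratio for interval selection with weights $f$ and $t$-advance-notice.*

1. *If $f$ is uniformly superlinear, then $\rho_f(t)\to1$ as $t\to\infty$.*
2. *Otherwise $\rho_f(t)\le\frac{t}{2t+1}$ for all $t\ge t_0$, and $\rho_f(t)\to\frac12$.*

*Proof.* For the first statement, fix $k\ge12$. Iterating the definition shows that, for all sufficiently large $t\ge K$,
$$\varphi(Km/t)\le\frac{\varphi(m)}{k(K+1)}\qquad\text{for every } m>0 .$$

Run Reserve with two changes. The head is a maximum-weight schedule of all the local jobs, and there are no recursive calls. Every phase is then non-final. The proofs of Lemmas 9 and 10 require only that the head be at least as heavy as every schedule of at most $k^2$ local jobs, so both lemmas still hold. As in Corollary 11, we get $\sum b\le\frac1k\sum\Gamma$ and $\sum\Gamma\le6\,ALG$.

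Every interval of $OPT$ starts in some phase. Among those starting in a given phase, the local ones weigh at most $g$. At most one is global, and it weighs at most $b$.

The hidden ones have length less than $Km/t\le m$, so they lie in $[0,(K+1)m)$. Their total weight is at most $(K+1)m\,\varphi(Km/t)\le M/k$. Hence
$$OPT\le ALG+\frac2k\sum\Gamma\le\left(1+\frac{12}k\right)ALG .$$
Since $k$ is arbitrary, $\rho_f(t)\to1$.

For the second statement, fix $t\ge t_0$ and the parameters $\gamma,\eta$ in the proof of Theorem 7. That adversary uses finitely many lengths. Choose $\Lambda>1$ at least as large as the ratio between the largest and the smallest of them.

Since $f$ is not uniformly superlinear, for every $\theta<1$ there is a $p$ with $\varphi(p)>\theta\,\varphi(\Lambda p)$. Rescale time so that all the lengths lie in $[p,\Lambda p]$. This preserves $t$-advance-notice and makes all densities agree to within a factor $\theta$. The bound on $ALG/OPT$ from Theorem 7 thus increases by a factor of at most $1/\theta$.

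Letting $\theta\to1$, $\eta\to0$ and $\gamma\to c$ gives $\rho_f(t)\le\frac t{2t+1}$. Theorem 13 in setting (I) then gives the limit. ∎

## 6 Conclusion

Advance notice does more than replace preemption. On one machine with proportional weights, preemption alone cannot take a deterministic algorithm past $\frac14$, while notice alone approaches $\frac12$. For intervals, preemption gives the same ratio for all C-benevolent functions, whereas long notice separates them into exactly two classes.

The main remaining question is whether $\frac t{2t+1}$ is achievable for arbitrary slack when $t>\frac12$. Theorem 13 identifies the limit but requires an enormous amount of notice. For moderate $t>\frac12$, our guarantee is $\max\{\frac14,\frac t{3t+1}\}$, from Theorems 3 and 6. The exact ratio for proportional intervals when $t<t_0$ also remains open.

Does the limit remain at least $\frac12$ for throughput with every C-benevolent function? Our tail uses the fact that all jobs have the same density, so a different construction would be needed. Finally, our negative results adapt to the algorithm's decisions, and it would be interesting to know what long notice is worth to a randomized algorithm.

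## References

[1] A. Borodin, C. He and N. Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

[2] S. P. Y. Fung, C. K. Poon and F. Zheng. Improved randomized online scheduling of intervals and jobs. *Theory of Computing Systems* 55(1):202–228, 2014.

[3] M. H. Goldwasser. Patience is a virtue: the effect of slack on competitiveness for admission control. *Journal of Scheduling* 6:183–211, 2003.

[4] G. Koren and D. Shasha. D$^{\text{over}}$: an optimal on-line scheduling algorithm for overloaded real-time systems. *Real-Time Systems Symposium*, 290–299, 1992.

[5] R. J. Lipton and A. Tomkins. Online interval scheduling. *SODA*, 302–311, 1994.

[6] N. A. Mottu. Real time proportional throughput maximization: how much advance notice should you give your scheduler? arXiv:2511.16023, version of May 2026.

[7] G. J. Woeginger. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science* 130(1):5–16, 1994.

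[8] F. Zheng, Y. Cheng, M. Liu and Y. Xu. Online interval scheduling on a single machine with finite lookahead. *Computers & Operations Research* 40(1):180–191, 2013.

[9] Z. Zhou and X. Li. Online throughput with equal slack: processing times and weights. arXiv:2612.23689, 2026.
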